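# Sequential Additivity and Its Limits under Continuous Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributionally robust ranking and selection (DRR&S), $k$ simulated alternatives are compared by their worst-case means over an ambiguity set of input models. For a set of $m$ models, Li, Wan, and Hong (2025) show that a consistent procedure must keep sampling $k+m-1$ scenarios, and that this number is compatible with an exponentially decaying probability of incorrect selection (PICS). They leave continuous ambiguity sets open. We determine how far their results extend when the ambiguity set is a convex body in $\mathbb R^d$ and the means are concave. Additivity survives. Every consistent procedure must keep sampling $k+d+1$ scenarios, and exactly this many suffice for differentiable means. Without differentiability, $k+O(d\log d)$ suffice. Exponential decay does not survive. Any consistent procedure that keeps a bounded number of scenarios has PICS exponent zero at some instance, although every subexponential rate is attainable. Finally, a procedure that must also locate the worst-case inputs needs $(1/2+o(1))kd^2$ scenarios, and the constant $1/2$ is sharp.

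## 1. Introduction

Ranking and selection uses simulation to choose among finitely many alternatives. When the input model is uncertain, DRR&S judges each alternative by its largest mean cost over an ambiguity set (Fan et al. 2020). An alternative paired with an input model is called a scenario, so $k$ alternatives and $m$ models give $km$ scenarios.

Several lines of work find that only $k+m-1$ of these need sustained attention. This additive pattern appears in the error bounds of Fan et al. (2020), the allocation rules of Gao et al. (2017) and Wan et al. (2024), and the oracle weights of Kaufmann and Koolen (2017) for depth-two game trees. Li, Wan, and Hong (2025), henceforth LWH, give it a sample-path meaning. They prove that a consistent procedure samples at least $k+m-1$ scenarios infinitely often. Their additive allocation procedure attains this number, has exponentially decaying PICS, and need not find the true worst-case scenarios.

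All of these results concern finite ambiguity sets. A confidence region for $d$ input parameters is a continuum, and LWH list such sets as an open direction. Discretization does not settle the matter: a grid of mesh $\epsilon$ has order $\epsilon^{-d}$ points, and no fixed grid gives consistency at every instance. Some shape restriction is also necessary, since an arbitrary smooth function can have a tall peak between any finitely many sampled points.

We assume that the means are concave in the input parameter, as is customary for the inner problem of robust optimization. For example, the cost of running a system under the best of several policies is a minimum of linear functions of the mixture weights on its input models. It is concave and may have kinks.

We ask three questions. How many scenarios must be sampled forever (Question 1)? Can such concentration coexist with exponential PICS decay (Question 2)? How much is saved by not locating the worst-case inputs (Question 3)?

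*The additive count is $k+d+1$.* This is a lower bound at every instance, and it is attained when the means are differentiable. It does not depend on the optimality gap or on a Lipschitz constant.

*Kinks cost at most a logarithmic factor.* At a kink, a maximum can be certified by $d+1$ gradients (see Basu et al. 2017). Recovering each gradient from function values takes order $d$ points, for a total of order $d^2$. Up to logarithms, this is also the cost of the value-based optimization method of Protasov (1996). We construct certificates with $O(d\log d)$ values, using a splitting idea that Dobbins (2015) developed for polytopes.

*Additivity excludes exponential decay.* No bound on the number of persistent scenarios, however large, is compatible with exponential PICS decay at all instances. This holds already for $k=2$ and $d=1$. It is sharp, because every slower rate is attainable. Li and Wan (2026) find zero exponents in finite problems for a different reason, namely the tracking of rate-optimal ratios.

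*Locating worst-case inputs is multiplicative and quadratic.* By analogy with the finite case, one might expect a cost of $k(d+2)$. The cost is instead $(1/2+o(1))kd^2$.

Section 2 sets up the problem and states the first lower bound. Section 3 constructs small designs that bound a worst-case mean. Section 4 answers Questions 1 and 2, Section 5 answers Question 3, and Section 6 concludes. The E-Companion contains the proofs.

## 2. Problem Formulation and Preliminaries

Let $k\ge2$, and let $\Theta\subset\mathbb R^d$ be a known compact convex set with nonempty interior. Simulating scenario $a=(i,\theta)$ returns an independent normal observation with mean $\mu(a)=\mu_i(\theta)$ and variance $\sigma^2(a)>0$. The variances of an instance are bounded by some $\bar\sigma^2<\infty$. The means, the variances, and this bound are unknown. The best alternative minimizes $\max_\Theta\mu_i$.

We use two classes of instances.

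- In $\mathcal C$, every $\mu_i$ is continuous and concave, and the best alternative is unique.
- In $\mathcal D\subset\mathcal C$, every $\mu_i$ is also differentiable on the interior of $\Theta$.

A procedure chooses scenarios $A_1,A_2,\dots$ from past observations and internal randomization, and after $N$ observations it selects an alternative $\hat b_N$. As on a computer, the parameters it simulates have rational coordinates. Any other countable dense subset of $\Theta$ would serve, but our lower bounds do use countability.

**Definition 1.** A procedure is *consistent* on a class if $\mathrm{PICS}\to0$ as $N\to\infty$ at each instance of the class.

On a continuum, a procedure can explore forever without repeating a scenario. We do not count such behavior as concentrated.

**Definition 2.** The *persistent count* is $M=\lim_{t\to\infty}|\{A_t,A_{t+1},\dots\}|$. When $M<\infty$, the $M$ scenarios sampled infinitely often form the *persistent set*.

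For a finite ambiguity set, $M$ is the quantity studied by LWH. Call a finite set *attainable* at an instance if it is the persistent set with positive probability. There are only countably many finite sets of scenarios, so on $\{M<\infty\}$ the persistent set is almost surely attainable.

Part (a) of the next lemma adapts the finite-sampling transfer lemma of LWH. Part (b) is a form of the usual change-of-measure bound on error exponents (compare Li and Wan 2026, Lemma 1).

**Lemma 1 (Transfer).** *Let $\mu$ and $\nu$ be instances with the same variances, and let $S$ be attainable at $\mu$. Let $B_N$ be events determined by time $N$, with $\Pr_\mu\{B_N\}\to1$.*

*(a) If $\nu=\mu$ on $S$, then $\liminf_N\Pr_\nu\{B_N\}>0$.*

*(b) In general,*
$$\liminf_{N\to\infty}\frac1N\log\Pr\nolimits_\nu\{B_N\}\ \ge\ -\max_{a\in S}\frac{(\mu(a)-\nu(a))^2}{2\sigma^2(a)}.$$

**Theorem 1 (Necessary $k+d+1$ Sampling Condition).** *If a procedure is consistent on $\mathcal C$, or on $\mathcal D$, then $M\ge k+d+1$ almost surely at every instance of that class.*

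The reason is that any $d+1$ points lie on a hyperplane or a sphere. A concave mean can therefore be raised without changing its values at those points. The theorem needs no assumption about ties among the non-best alternatives.

## 3. Bounding a Worst-Case Mean with Few Scenarios

One scenario can show that an alternative's worst-case mean exceeds a given level. The difficulty is to show that the best alternative stays below that level on all of $\Theta$.

### 3.1. Envelopes

Let $f$ be concave and let $S$ be a finite subset of its domain. Call $v\in S$ *inner* if it lies in the interior of $\operatorname{conv}S$. Its *slope set* is
$$G_S(v)=\{q:\ f(u)\le f(v)+\langle q,u-v\rangle\text{ for all }u\in S\}.$$
This set contains the superdifferential $\partial f(v)$, and it is compact because $v$ is inner. Define the *envelope*
$$U_S(\theta)=\min_{v\text{ inner}}\ \max_{q\in G_S(v)}\ \{f(v)+\langle q,\theta-v\rangle\},$$
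with $U_S=+\infty$ if no point is inner.

Every concave function that agrees with $f$ on $S$ lies below $U_S$. A finite envelope is continuous. Enlarging $S$ can only lower it, and adding an affine function to $f$ adds the same function to $U_S$. Its strict bounds also tolerate small errors in the points and the values.

**Lemma 2 (Stability).** *Suppose $S\subset\Theta$ and $U_S<\beta$ on a compact set $K\subset\Theta$. There is $\eta_0>0$ with the following property. If each $u\in S$ is moved to a point $u'\in\Theta$ with $|u'-u|\le\eta_0$, and a concave $g$ on $\Theta$ satisfies $|g(u')-f(u)|\le\eta_0$ for all $u\in S$, then $g<\beta$ on $K$.*

### 3.2. Small Designs

**Proposition 1 (Bounding the Maximum).** *Let $f$ be continuous and concave on $\Theta$, and let $\beta>\max_\Theta f$. There is $S\subset\Theta$ with $U_S<\beta$ on $\Theta$ and*
$$|S|\le d\lceil\log_2d\rceil+18d.$$
*If $f$ is differentiable on the interior of $\Theta$, then $d+2$ points suffice.*

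In the differentiable case, the design is a small simplex and its center. At a kink, we write the required supergradient, to any accuracy, as the midpoint of two points on faces of the superdifferential of about half the dimension. Near a point that exposes such a face, $f$ is almost linear in the other half of the directions. One set of points controls those directions for all later steps. The design size thus obeys $\tau(d)\le2\tau(\lceil d/2\rceil)+d+2$.

## 4. An Additive Procedure and Its Properties

### 4.1. The Certify-and-Hold Procedure

Fix an integer $s$. A *certificate* consists of a nonempty set of at most $s$ scenarios, a rational nominal value $y_a$ for each, a rational tolerance $\eta>0$, and a named alternative.

- It is *sound* if the named alternative is best in every instance of $\mathcal C$ with $|\mu(a)-y_a|\le2\eta$ at all its scenarios.
- It *fits* an instance if $|\mu(a)-y_a|<\eta$ at all its scenarios.

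The sound certificates form a countable family that does not depend on the true instance. Number them $h=1,2,\dots$, and fix a nondecreasing sequence of positive integers $J(t)\to\infty$.

> **Procedure 1: Certify and Hold (CH).**
>
> 1. If the next round is round $t$, start a sweep through certificates $1,\dots,J(t)$.
> 2. In each round, sample every scenario of the current certificate once. Each certificate keeps its own cumulative sample means across sweeps.
> 3. The round *passes* if all these sample means are within $\eta$ of the nominal values. In that case, hold the certificate. Otherwise move to the next one, returning to Step 1 when the sweep ends.
> 4. At budget $N$, select an alternative named most often in the first $\lfloor N/s\rfloor$ rounds.

CH is meant to establish attainability and is not proposed for practical use. Its search is identification by enumeration (Gold 1967); see Cover (1973) and Dembo and Peres (1994) for related statistical ideas. Its selection rule and its analysis by last exit times follow LWH.

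### 4.2. Additivity and Convergence of PICS

**Theorem 2 (Sequential Additivity).** *Let $\omega(N)\to\infty$ arbitrarily slowly. For a suitable sequence $J$, the following hold.*

*(a) With $s=k+d+1$, CH has $M=k+d+1$ almost surely at every instance of $\mathcal D$.*

*(b) With $s=k-1+d\lceil\log_2d\rceil+18d$, CH has $M\le s$ almost surely at every instance of $\mathcal C$.*

*In both cases, at each such instance, $\mathrm{PICS}\le\exp(-N/\omega(N))$ for all sufficiently large $N$.*

### 4.3. The Loss of Exponential Decay

For a finite ambiguity set, LWH achieve a bound of this kind with a constant in place of $\omega$. On a continuum, no additive procedure can do so.

Fix an interior point $c$ of $\Theta$ and put $f(\theta)=-|\theta-c|^2$. For $\delta\in(0,1)$, let $\mu^\delta$ have unit variances and means
$$\mu_1=f,\qquad\mu_2=f+\delta,\qquad\mu_i=f+1\quad(i\ge3).$$

**Theorem 3 (Additivity Excludes Exponential Decay).** *Suppose a procedure is consistent on $\mathcal D$. Suppose also that, for some finite $s$ and some sequence $\delta_n\to0$, it has $\Pr_{\mu^{\delta_n}}\{M\le s\}>0$ for all $n$. Then there is an instance of $\mathcal D$, with unit variances and strongly concave polynomial means, at which*
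$$\lim_{N\to\infty}\frac1N\log\mathrm{PICS}=0.$$

In particular, the conclusion holds for every consistent procedure whose persistent count is bounded in terms of $k$ and $\Theta$ alone.

The cause is additivity, since exponential decay is possible without it. To see this, give every sound certificate a fixed positive fraction of the rounds, and select the alternative named by the first certificate that currently passes. Section EC.3.1 shows that some certificate $h^*$ fits the instance. An error requires that $h^*$ fail, or that one of the finitely many earlier certificates naming a wrong alternative pass. Each of these events is exponentially unlikely.

## 5. The Cost of Identifying Worst-Case Scenarios

LWH show that correct selection does not require identifying worst-case scenarios. We now measure what identification would cost.

Let $\mathcal D_1\subset\mathcal D$ consist of the instances in which each $\mu_i$ has a unique maximizer $\theta_i^*$. Fix $\rho>0$ such that $\Theta$ contains a ball of radius greater than $2\rho$. A procedure is *locating* if it is consistent on $\mathcal D_1$ and also reports points $\hat\theta_{i,N}$ with
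$$\Pr\{|\hat\theta_{i,N}-\theta_i^*|\le\rho\}\to1,\qquad i=1,\dots,k,$$
at every instance of $\mathcal D_1$.

**Theorem 4 (Cost of Identification).**

*(a) There is an instance with quadratic means at which every locating procedure has $M\ge kd(d+1)/2$ almost surely.*

*(b) Some locating procedure has $M\le k(d^2/2+14d^{3/2})$ almost surely at every instance of $\mathcal D_1$.*

Part (a) rests on the rank-reduction argument familiar from semidefinite feasibility (Barvinok 1995). Part (b) shows that general differentiable concave means cost no more, to first order, than the number of coefficients of a quadratic. It follows from the next proposition.

**Proposition 2 (Confining the Maximizer).** *Let $f$ be continuous and concave on $\Theta$, differentiable on its interior, and uniquely maximized at $\theta^*$. For every compact $K\subset\Theta\setminus\{\theta^*\}$, there is $S\subset\Theta$ containing $\theta^*$ such that $U_S<f(\theta^*)$ on $K$ and $|S|\le d^2/2+12d^{3/2}$.*

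Surrounding the maximizer by $d+1$ tangent planes would take $(d+1)(d+2)$ points. The proof halves this by working along a chain of affine subspaces and controlling each slope only within the current subspace.

## 6. Conclusion

Under concavity, sequential additivity extends to continuous ambiguity sets, with $d+2$ in the role of $m$ for differentiable means. The exponential guarantee of the finite case does not extend, although every weaker rate does. The saving from not identifying worst-case scenarios becomes larger: $k+d+1$ persistent scenarios in place of about $kd^2/2$.

One gap remains. For nondifferentiable means we have placed the optimal count between $k+d+1$ and $k+O(d\log d)$, and we do not know whether the logarithm is needed. It is also open whether a simple myopic rule attains the guarantees of CH.

---

# E-Companion

## EC.1. Technical Supplement to Section 2

### EC.1.1. Proof of Lemma 1

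Since $S$ is attainable, there is $t_0$ such that $E=\{A_t\in S\text{ for all }t>t_0\}$ has positive probability under $\mu$. Let $X_t$ be the $t$th observation, and put
$$Z_t=\frac{X_t-\mu(A_t)}{\sigma(A_t)},\qquad\xi_t=\frac{\nu(A_t)-\mu(A_t)}{\sigma(A_t)}.$$
The sampling rule is the same under both instances, so the likelihood ratio at time $N$ is $\Lambda_N=\exp\sum_{t\le N}(\xi_tZ_t-\xi_t^2/2)$. Hence
$$\Pr\nolimits_\nu\{B_N\}=\mathrm E_\mu[\Lambda_N\mathbf 1_{B_N}]\ge\mathrm E_\mu[\Lambda_N\mathbf 1_{B_N\cap E}].\tag{EC.1}$$

In case (a), $\Lambda_N=\Lambda_{t_0}$ on $E$ for $N\ge t_0$. The right side of (EC.1) then tends to $\mathrm E_\mu[\Lambda_{t_0}\mathbf 1_E]>0$.

For (b), let $\kappa$ be the maximum in the statement. Under $\mu$, the sum $\sum_{t\le N}\mathbf 1_{A_t\in S}\,\xi_tZ_t$ is a martingale with bounded conditional variances, so it is $o(N)$ almost surely. Thus $\liminf N^{-1}\log\Lambda_N\ge-\kappa$ almost surely on $E$. For each $\epsilon>0$, the event $B_N\cap E\cap\{\Lambda_N\ge e^{-N(\kappa+\epsilon)}\}$ therefore has probability tending to $\Pr_\mu\{E\}$. Now apply (EC.1) and let $\epsilon\to0$. ∎

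### EC.1.2. Proof of Theorem 1

Let alternative 1 be best at $\mu$, and let $S$ be attainable. It suffices to show that $|S|\ge k+d+1$. By Lemma 1(a) with $B_N=\{\hat b_N=1\}$, alternative 1 is best in every instance of the class that has the same variances and agrees with $\mu$ on $S$.

Every $i\ge2$ has a scenario in $S$. Otherwise, subtracting a large constant from $\mu_i$ would make $i$ best.

Call an alternative *full* if it has at least $d+2$ scenarios in $S$. For any set of at most $d+1$ points of $\Theta$, some concave polynomial vanishes on the set and is positive somewhere in $\Theta$. If the points lie in a hyperplane, take an affine function with the appropriate sign. Otherwise they are the vertices of a simplex with circumcenter $o$ and circumradius $R$, and $R^2-|\theta-o|^2$ is positive at its centroid. Adding a large multiple of this polynomial raises the worst-case mean of any non-full alternative arbitrarily, without changing the values on $S$.

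If alternative 1 is full, then $|S|\ge(d+2)+(k-1)$. Suppose it is not. If at most one alternative were full, we could choose $i\ge2$ such that all alternatives other than $i$ are non-full, and raise them until $i$ is uniquely best. So at least two non-best alternatives are full, and
$$|S|\ge2(d+2)+(k-3)\ge k+d+1.\qquad∎$$

## EC.2. Technical Supplement to Section 3

We repeatedly use one elementary fact. If $\operatorname{conv}\{w_l\}$ contains the ball of radius $r$ about the origin, then
$$\langle q,w_l\rangle\ge-\alpha\ \text{ for all }l\quad\Longrightarrow\quad|q|\le\alpha/r.\tag{EC.2}$$

### EC.2.1. Proof of Lemma 2

Suppose the claim fails. Then there are concave functions $g_n$, points $u_n\to u$ with $g_n(u_n)\to f(u)$ for each $u\in S$, and points $\theta_n\in K$ with $g_n(\theta_n)\ge\beta$. Pass to a subsequence with $\theta_n\to\theta\in K$, and let $v$ attain the minimum in $U_S(\theta)$.

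For large $n$, the convex hull of the moved points contains a ball of fixed radius about $v_n$. So $g_n$ has a supergradient $q_n$ at $v_n$, and these supergradients are bounded by (EC.2). Any limit point $q$ lies in $G_S(v)$. Passing to the limit in
$$\beta\le g_n(v_n)+\langle q_n,\theta_n-v_n\rangle$$
gives $\beta\le U_S(\theta)$, a contradiction. ∎

### EC.2.2. Preliminaries for Proposition 1

For a nonempty compact convex set $C\subset\mathbb R^j$, let $h_C(w)=\min_{q\in C}\langle q,w\rangle$. We use two standard facts (Rockafellar 1970, Section 23). The superdifferential of $h_C$ at $u$ is the exposed face of $C$ on which $\langle\cdot,u\rangle$ is minimal. At an interior point $x$ of its domain, a concave $f$ has directional derivative $h_{\partial f(x)}$.

Say that $S$ *pins $p$ within $\epsilon$* for $f$ if there are inner points $v_1,\dots,v_r$, possibly repeated, and convex weights $\lambda_l$ such that
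$$\sum_l\lambda_lG_S(v_l)\subset\{q:|q-p|<\epsilon\}.$$
This property is preserved when $S$ is enlarged. Consequently, if two sets pin $p_1$ and $p_2$ within $\epsilon$, their union pins every convex combination of $p_1$ and $p_2$ within $\epsilon$.

**Lemma EC.1 (Zooming).** *Let $x$ be interior to the domain of a concave $f$. If $S$ pins $p$ within $\epsilon$ for $h_{\partial f(x)}$, then $x+tS$ does so for $f$ for all small $t>0$. Its slope sets remain bounded as $t\to0$.*

*Proof.* The slope set of $x+tv$ for $f$ equals that of $v$ for $f_t(w)=(f(x+tw)-f(x))/t$. On the finite set $S$, we have $f_t\to h_{\partial f(x)}$. By (EC.2), these slope sets are uniformly bounded. All their limit points lie in the slope set of $v$ for $h_{\partial f(x)}$. The claim follows because the target ball is open. ∎

For polytopes, the next lemma follows from Dobbins (2015). For general convex sets we use a theorem of Larman and Rogers (1970): *any two exposed points of a finite-dimensional compact convex set are joined by a path in its one-skeleton, the union of its faces of dimension at most one.* For sets of dimension at most one this is trivial.

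**Lemma EC.2 (Balanced Splitting).** *Let $C\subset\mathbb R^j$ be compact and convex, and let $\Sigma$ be the closure of the union of its faces of dimension at most $\lceil j/2\rceil$. Every $p\in C$ is the midpoint of two points of $\Sigma$.*

*Proof.* Translate so that $p=0$, and let $D=C\cap(-C)$. For $q\in C$, let
$$L_C(q)=\{w:\ q\pm tw\in C\text{ for some }t>0\}.$$
This is the direction space of the smallest face containing $q$. For $q\in D$, we have $L_D(q)=L_C(q)\cap L_C(-q)$. If $q$ lies in the one-skeleton of $D$, it follows that
$$\dim L_C(q)+\dim L_C(-q)\le j+1.$$
One of these two dimensions is then at most $\lceil j/2\rceil$. So the one-skeleton of $D$ is covered by the closed sets $\Sigma$ and $-\Sigma$.

Take an exposed point $q$ of $D$ and a path from $q$ to $-q$ in the one-skeleton. One endpoint lies in $\Sigma$ and the other in $-\Sigma$. By connectedness, the path contains a point $q'\in\Sigma\cap(-\Sigma)$. The points $\pm q'$ are as required. ∎

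Let $n_j(C,p)$ be the least $n$ such that, for every $\epsilon>0$, some set of at most $n$ points of $\mathbb R^j$ pins $p$ within $\epsilon$ for $h_C$. Let $\tau(j)$ be its supremum over all $C$ and $p\in C$. The single point of $\mathbb R^0$ is inner, so $\tau(0)=1$.

**Lemma EC.3 (Cost of Pinning).**

*(a) If $F$ is a face of $C$ and $p\in F$, then $n_j(C,p)\le n_j(F,p)$.*

*(b) If $p\in F$ and $\dim F\le i<j$, then $n_j(F,p)\le\tau(i)+j-i+1$.*

*(c) For $d\ge1$, $\tau(d)\le d\lceil\log_2d\rceil+18d$.*

*Proof.* (a) If $F=\partial h_C(u)$ is exposed, apply Lemma EC.1 to $h_C$ at $u$. Any proper face is a face of some proper exposed face, and the latter has smaller dimension than $C$. Induction on the dimension gives the general case.

(b) Translating $F$ adds a linear function to $h_F$ and translates all slope sets. We may therefore assume that $p=0$ and that $F$ lies in a linear subspace $V$ of dimension $i$. Take $S\subset V$ with at most $\tau(i)$ points that pins $0$ within $\epsilon$ in $V$. Let $w_0,\dots,w_{j-i}$ be the vertices of a simplex centered at the origin of $V^\perp$. Add the points $Rw_l$, at which $h_F$ vanishes.

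A point $v$ that was inner in $V$ is now inner in $\mathbb R^j$. Indeed, a linear functional maximized at $v$ over the enlarged set must vanish on $V$. It is then nonpositive at every $w_l$, so it is zero.

Write a slope at $v$ as $q+q^\perp$, with $q\in V$ and $q^\perp\in V^\perp$. The old points force $q$ into the old slope set. The new points give
$$R\langle q^\perp,w_l\rangle\ge\langle q,v\rangle-h_F(v)\quad\text{for all }l.$$
The right side is bounded independently of $R$, so $|q^\perp|=O(1/R)$ by (EC.2). For large $R$, the enlarged set pins $0$ within $\epsilon$.

(c) For $j=1$, the point $p$ is a convex combination of the endpoints of $C$. Parts (a) and (b) give $\tau(1)\le6$.

For $j\ge2$, put $i=\lceil j/2\rceil<j$. By Lemma EC.2, $p$ is within $\epsilon/2$ of the midpoint of two points on faces of dimension at most $i$. Pin each within $\epsilon/2$ using (a) and (b), and take the union. This gives
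$$\tau(j)\le2(\tau(i)+j-i+1)\le2\tau(\lceil j/2\rceil)+j+2.$$
With $L=\lceil\log_2d\rceil$, iteration yields
$$\tau(d)\le6\cdot2^L+\sum_{l=0}^{L-1}2^l\big(\lceil d/2^l\rceil+2\big)\le dL+9\cdot2^L\le dL+18d.\qquad∎$$

### EC.2.3. Proof of Proposition 1

We first find a tangent plane, taken at an interior point, that stays below $\beta$ on $\Theta$. Let $c$ be interior to $\Theta$, and put $\phi(\theta)=\alpha c+(1-\alpha)\theta$ with $\alpha\in(0,1)$. Let $x$ maximize $f$ on $\phi(\Theta)$, which lies in the interior of $\Theta$. By the optimality condition for concave maximization, there is $p\in\partial f(x)$ such that $\ell(\theta)=f(x)+\langle p,\theta-x\rangle$ is at most $f(x)$ on $\phi(\Theta)$. Since $\ell(c)\ge f(c)$,
$$(1-\alpha)\ell(\theta)=\ell(\phi(\theta))-\alpha\ell(c)\le\max_\Theta f-\alpha f(c),\qquad\theta\in\Theta.$$
Fix $\alpha$ small enough that $\max_\Theta\ell<\beta$.

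Let $S_0$ pin $p$ within $\epsilon$ for $h_{\partial f(x)}$. By Lemma EC.3(c), $d\lceil\log_2d\rceil+18d$ points suffice. If $f$ is differentiable at $x$, Lemma EC.3(b) with $i=0$ shows that $d+2$ suffice.

Put $S=x+tS_0$ for small $t$, with inner points $v_l$ and weights $\lambda_l$ as given by Lemma EC.1. For $\theta\in\Theta$, let $q_l\in G_S(v_l)$ maximize $\langle q,\theta-v_l\rangle$. A minimum is at most an average, so
$$U_S(\theta)\le\sum_l\lambda_l\big[f(v_l)+\langle q_l,\theta-v_l\rangle\big]\le\ell(\theta)+\epsilon\operatorname{diam}\Theta+o(1)$$
as $t\to0$, uniformly in $\theta$. Choose $\epsilon$, and then $t$, small enough. ∎

## EC.3. Technical Supplement to Section 4

### EC.3.1. Proof of Theorem 2

Fix an instance with best alternative 1.

*Step 1: Some sound certificate fits.* Choose $\beta$ strictly between the smallest and second-smallest worst-case means. For each $i\ge2$, choose a rational $\theta_i$ with $\mu_i(\theta_i)>\beta$. Apply Proposition 1 to $f=\mu_1$, and take $\eta_0$ from Lemma 2 with $K=\Theta$. Move each design point to a rational point within distance $\eta_0$, changing its mean by at most $\eta_0/2$. This gives at most $s$ scenarios in total.

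Choose a rational $\eta\le\eta_0/6$ with $0<3\eta<\min_{i\ge2}\mu_i(\theta_i)-\beta$. Choose rational nominal values at distance less than $\eta$ from the true means. The resulting certificate fits.

Any instance within $2\eta$ of the nominal values is within $3\eta$ of the true ones. Its first mean is then below $\beta$ everywhere, by Lemma 2, while every other mean exceeds $\beta$ somewhere. So the certificate is sound. Call its index $h^*$.

*Step 2: The procedure settles.* Assign an infinite stream of observations to each scenario of each certificate. For one such stream, with mean $\mu$, let
$$L(\gamma)=\sup\{n:|\bar X_n-\mu|\ge\gamma\},\qquad\sup\emptyset=0.$$
Ville's inequality, applied to the two supermartingales $\exp\{\pm\gamma n(\bar X_n-\mu)/\bar\sigma^2-n\gamma^2/(2\bar\sigma^2)\}$, gives
$$\Pr\{L(\gamma)\ge r\}\le2\exp\big(-r\gamma^2/(2\bar\sigma^2)\big).\tag{EC.3}$$

Let $\gamma=\eta-\max_a|\mu(a)-y_a|>0$ for certificate $h^*$, and let $V$ be the largest $L(\gamma)$ among its streams. Then $h^*$ fails at most $V$ times, and $V<\infty$ almost surely.

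Choose $t_0$ with $J(t_0)\ge h^*$. A sweep that starts at or after round $t_0$ can end only if $h^*$ fails during it. So at most $t_0+V+1$ sweeps ever start. The procedure therefore holds one certificate forever, and $M\le s$ almost surely.

*Step 3: The PICS bound.* Let $T=\lfloor N/s\rfloor$ and $J=J(T)$. Write $\eta_h$ for the tolerance of certificate $h$, and put $\underline\eta(J)=\min\{1,\eta_1,\dots,\eta_J\}$. By Step 2, at most $(t_0+V+1)J$ of the first $T$ rounds fail.

If certificate $h$ names a wrong alternative, soundness implies that it has a scenario with $|\mu(a)-y_a|>2\eta_h$. The certificate therefore passes at most $L_h$ times, where $L_h$ is the value of $L(\eta_h)$ for that scenario's stream.

An incorrect selection requires at least $T/2$ rounds that name wrong alternatives. Hence either $t_0+V+1\ge T/(4J)$, or $L_h\ge T/(4J)$ for some such $h\le J$. By (EC.3),
$$\mathrm{PICS}\le2s\exp\Big(-\frac{\gamma^2}{2\bar\sigma^2}\Big(\frac T{4J}-t_0-1\Big)\Big)+2J\exp\Big(-\frac{T\underline\eta(J)^2}{8J\bar\sigma^2}\Big).$$

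We may assume that $\omega$ is nondecreasing, by replacing $\omega(N)$ with $\inf_{N'\ge N}\omega(N')$. Let $J(t)\to\infty$ so slowly that
$$J(t)/\underline\eta(J(t))^2=o\big(\min\{\omega(t),\sqrt t\}\big).$$
This choice does not depend on the instance. The magnitudes of both exponents above then grow faster than $N/\omega(N)$ and faster than $\sqrt T$, whereas $\log J=O(\log T)$. The claimed PICS bound follows, and with it consistency.

In case (a), Theorem 1 turns $M\le s$ into an equality. ∎

### EC.3.2. Proof of Theorem 3

For each $n$, choose a set $S_n$ of at most $s$ scenarios that is attainable at $\mu^{\delta_n}$. List its parameters as $s$ points of $\Theta$, repeating some if necessary. Pass to a subsequence along which all $s$ points converge, and let $Z$ be the set of limits. Define
$$\varphi(\theta)=\langle e_1,\theta-c\rangle\prod_{z\in Z\setminus\{c\}}|\theta-z|^2,$$
where $e_1$ is the first coordinate vector. This polynomial vanishes on $Z\cup\{c\}$, and $\nabla\varphi(c)\ne0$.

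Fix $\epsilon>0$ so small that $f+\epsilon\varphi$ is strongly concave on $\Theta$. Let $\nu$ have unit variances and means
$$\nu_1=f+\epsilon\varphi,\qquad\nu_2=f,\qquad\nu_i=f+1\quad(i\ge3).$$
At the interior point $c$, we have $\nu_1(c)=0$ and $\nabla\nu_1(c)\ne0$. Thus $\max\nu_1>0=\max\nu_2$, and alternative 2 is uniquely best at $\nu$.

The event $B_N=\{\hat b_N=1\}$ is an error at $\nu$, and its probability tends to one at every $\mu^{\delta_n}$. Lemma 1(b) gives, for each $n$,
$$\liminf_{N\to\infty}\frac1N\log\mathrm{PICS}_\nu\ge-\frac12\max\Big\{\delta_n^2,\ \epsilon^2\max_{(i,\theta)\in S_n}\varphi(\theta)^2\Big\}.$$
The right side tends to zero along the subsequence, while $\nu$ is fixed. Since $\mathrm{PICS}\le1$, the theorem follows. ∎

## EC.4. Technical Supplement to Section 5

### EC.4.1. Proof of Theorem 4(a)

Choose a point $\theta^*$ with an irrational coordinate such that a ball of radius greater than $2\rho$ about it lies in $\Theta$. Take unit variances and $\mu_i(\theta)=i-|\theta-\theta^*|^2$. To simplify notation, move the origin to $\theta^*$.

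Suppose that, in some attainable set, the parameters of alternative $i$ form a set $Z$ with $|Z|<d(d+1)/2$. Since $\theta^*$ is never simulated, there is $r\in(0,1]$ with $|u|^2\ge r$ on $Z$.

By counting dimensions, some nonzero symmetric matrix $B$ satisfies $u^\top Bu=0$ for all $u\in Z$. Rescale it, changing its sign if necessary, so that its smallest eigenvalue is $-1$. Then $I+B$ is positive semidefinite and singular. Choose $\theta'\in\Theta$ in its kernel with $|\theta'|>2\rho$, and set
$$g_1(\theta)=-\theta^\top(I+B)\theta,\qquad g_2(\theta)=-\epsilon|\theta-\theta'|^2,$$
where $\epsilon>0$ is small enough that $g_2\ge-r/2$ on $\Theta$.

Let $\psi$ be a convex, continuously differentiable function that vanishes on $(-\infty,-r/2]$ and has $0<\psi'\le1$ elsewhere. The function $(x,y)\mapsto x-\psi(x-y)$ is concave and nondecreasing in both arguments. Hence
$$g=g_1-\psi(g_1-g_2)$$
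is concave and differentiable.

On $Z$ we have $g_1-g_2\le-r/2$, so $g(u)=g_1(u)=-|u|^2$. Since $g_1\le0$, every $\theta\ne\theta'$ satisfies
$$g(\theta)\le-\psi(-g_2(\theta))<-\psi(0)=g(\theta').$$

Replace $\mu_i$ by $i+g$. Because $0<\psi(0)\le1/2$, alternative 1 remains uniquely best, and the new instance lies in $\mathcal D_1$. It agrees with $\mu$ on the attainable set, but alternative $i$ now has maximizer $\theta'$.

For a locating procedure, the event $\{|\hat\theta_{i,N}|\le\rho\}$ has probability tending to one at $\mu$ and to zero at the new instance. This contradicts Lemma 1(a). So every attainable set contains at least $d(d+1)/2$ scenarios of each alternative. ∎

### EC.4.2. Proof of Proposition 2

Let $S_0$ consist of $\theta^*$ and the vertices of a $d$-simplex in $\Theta$. Let $c$ be the centroid of that simplex.

**Lemma EC.4 (Bounding a Slice).** *Let $g$ be continuous and concave on $\Theta$ and differentiable on its interior. Let $H$ be an affine subspace through $\theta^*$ of dimension $j\ge1$. For each $\epsilon>0$, there is a set $S'\subset\Theta$ of $j+2$ points such that the envelope of $g$ satisfies*
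$$U_{S_0\cup S'}\le\max_{H\cap\Theta}g+\epsilon\quad\text{on }H\cap\Theta.$$

*Proof.* Put $\phi(\theta)=\alpha c+(1-\alpha)\theta$ with $\alpha\in(0,1)$. Let $v$ maximize $g$ on $\phi(H\cap\Theta)$, which lies in the interior of $\Theta$. Let $V$ be the direction space of $H$, and let $w_0,\dots,w_j$ be the vertices of a simplex centered at the origin of $V$. For small $t>0$, set
$$S'=\{v,\,v+tw_0,\dots,v+tw_j\}.$$

The point $\phi(\theta^*)$ is interior to $\operatorname{conv}S_0$ and lies in $v+V$. Hence $v$ is a convex combination of $\phi(\theta^*)$, with positive weight, and a point of $\operatorname{conv}S'$. So $v$ is inner for $S_0\cup S'$.

Let $q$ be in the slope set of $v$, and put $\ell(\theta)=g(v)+\langle q,\theta-v\rangle$. As $t\to0$, we have $\langle q-\nabla g(v),w_l\rangle\ge-o(1)$ for every $l$. By (EC.2), the projection of $q-\nabla g(v)$ onto $V$ is $o(1)$, uniformly in $q$. Optimality of $v$ then gives $\ell\le g(v)+o(1)$ on $\phi(H\cap\Theta)$.

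Also, $\ell(c)\ge\min_\Theta g$, because $\ell\ge g$ on $S_0$. Therefore
$$(1-\alpha)\ell(\theta)=\ell(\phi(\theta))-\alpha\ell(c)\le g(v)-\alpha\min_\Theta g+o(1),\qquad\theta\in H\cap\Theta.$$
By uniform continuity, $g(v)\to\max_{H\cap\Theta}g$ as $\alpha\to0$. Choose $\alpha$, and then $t$, small enough. ∎

*Proof of Proposition 2.* Write $f^*=f(\theta^*)$ and $w=\lceil\sqrt d\rceil$. Choose affine subspaces
$$\{\theta^*\}=H_0\subset H_1\subset\dots\subset H_L=\mathbb R^d$$
with dimensions $j_l$, increments $1\le r_l=j_l-j_{l-1}\le w$, and $L\le w$. We construct sets $S_0\subset\dots\subset S_L$ such that $U_{S_l}<f^*$ on $K\cap H_l$. For $l=0$ this is vacuous.

Suppose $S_{l-1}$ has been constructed. The set
$$K'=\{\theta\in K\cap H_l:\ U_{S_{l-1}}(\theta)\ge f^*\}$$
is compact and disjoint from $H_{l-1}$. Consider the $r_l$-dimensional space of directions of $H_l$ orthogonal to $H_{l-1}$. Let $a_0,\dots,a_{r_l}$ be the vertices of a simplex centered at its origin. By compactness, there is $\gamma>0$ with
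$$\max_n\langle a_n,\theta-\theta^*\rangle\ge3\gamma\qquad\text{for all }\theta\in K'.$$

Let $g_n=f+t\langle a_n,\cdot-\theta^*\rangle$. Since $\theta^*$ is the unique maximizer of $f$, the maximizers of $g_n$ tend to $\theta^*$ as $t\to0$. Thus $\max_\Theta g_n\le f^*+o(t)$. Fix $t>0$ with $\max_\Theta g_n\le f^*+t\gamma$ for all $n$.

Apply Lemma EC.4 to each $g_n$ on $H_l$, with $\epsilon=t\gamma$. Add the resulting $(r_l+1)(j_l+2)$ points to $S_{l-1}$ to form $S_l$. Then, for every $n$ and every $\theta\in H_l\cap\Theta$,
$$U_{S_l}(\theta)+t\langle a_n,\theta-\theta^*\rangle\le f^*+2t\gamma.$$
This gives $U_{S_l}\le f^*-t\gamma$ on $K'$. On the rest of $K\cap H_l$, we already have $U_{S_l}\le U_{S_{l-1}}<f^*$. The induction is complete.

Finally, $\sum_lr_lj_l=(d^2+\sum_lr_l^2)/2\le(d^2+dw)/2$, and $w\le2\sqrt d$. Hence
$$|S_L|\le(d+2)+\frac{d^2+dw}2+2d+w(d+2)\le\frac{d^2}2+12d^{3/2}.\qquad∎$$

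### EC.4.3. Proof of Theorem 4(b)

Let certificates also name rational points $\hat\theta_1,\dots,\hat\theta_k$. For soundness, require in addition that every maximizer of $\mu_i$ lie within $\rho$ of $\hat\theta_i$, for each $i$, whenever the means are within $2\eta$ of the nominal values.

Fix an instance of $\mathcal D_1$. For each $i$, apply Proposition 2 to $\mu_i$ and $K_i=\{\theta\in\Theta:|\theta-\theta_i^*|\ge\rho/2\}$. By compactness, the envelope is below some $\beta_i<\mu_i(\theta_i^*)$ on $K_i$. Move the design to nearby rational points, and let $\hat\theta_i$ be the image of $\theta_i^*$.

If the moves and the tolerance are small enough, Lemma 2 shows that every compatible concave function is below $\beta_i$ on $K_i$. Such a function also exceeds $\beta_i$ at $\hat\theta_i$. Its maximizers therefore lie within $\rho/2$ of $\theta_i^*$, and hence within $\rho$ of $\hat\theta_i$.

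Combine these $k$ designs with the one from Step 1 of Section EC.3.1, using a common small tolerance. The result is a sound certificate that fits, and its size is at most
$$k(d^2/2+12d^{3/2})+k+d+1\le k(d^2/2+14d^{3/2}).$$

Run CH over all sound certificates of at most this size, and report the contents of the current certificate. As in Step 2 of Section EC.3.1, one certificate is almost surely held forever. By the strong law of large numbers, the true means are within $\eta$ of its nominal values. By soundness, its selection and its reported points are correct. ∎
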